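# Excluding an Almost Spanning Clique Can Be Hard for Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the zero-one program that maximizes the size of a clique in an $l$-colorable graph on $n$ vertices. Its optimum is $l$, and $n$ is a trivial upper bound. We study cutting-plane proofs, with split cuts and branching on variables, that exclude a clique on $n-d>l$ vertices. If $l=n^{\Omega(1)}$ and $d=n^{1-o(1)}$, such proofs need length $2^{l^{1-o(1)}}$, which is optimal up to the $o(1)$. If $l=\Omega(n)$, they need super-polynomial length as soon as $d/\log^3 n\to\infty$. This includes a range in which monotone interpolation gives no such bound. The lower bound of Jukna and Schnitger, exponential in $\min\{l,n/k\}^{1/4}$ for cliques on $k$ vertices, is constant when $k=\Omega(n)$.

*Key words:* Cutting planes, inapproximability, clique problem, monotone circuits, communication complexity

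## 1. Introduction

An approximation algorithm for an integer program has to certify that no solution is much better than the one it returns. For cutting-plane algorithms, such certificates can be shown to be long without any complexity assumption. We ask how weak the certified bound must become before a short certificate exists.

A *split cut* for a polyhedron $Q$ is an inequality valid for both $Q\cap\{\pi^Tx\le t\}$ and $Q\cap\{\pi^Tx\ge t+1\}$, where $\pi$ and $t$ are integral. Gomory–Chvátal cuts are a special case. Pudlák [15] proved exponential lower bounds for Gomory–Chvátal proofs by *interpolation*: a short proof yields a small monotone real circuit separating cliques from colorable graphs. Dash [7, 8] extended this to branching and split cuts. Jukna and Schnitger [12] applied the method to approximation. They showed that excluding $k$-cliques from $l$-colorable graphs on $n$ vertices takes length exponential in $\min\{l,n/k\}^{1/4}$.

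The circuit bounds have since been improved in two ranges. For small cliques, de Rezende and Vinyals [9] obtained $n^{\Omega(k)}$ when $k\le n^{1/2-\epsilon}$. Błasiok and Meierhöfer [5] obtained $n^{\Omega(l)}$ for separating $k$-cliques from graphs without $l$-cliques when $kl\le n^{1-\epsilon}$.

For large cliques, progress came through matchings. Following Cavalar et al. [6], Rao [16] proved that monotone boolean circuits need size $2^{\Omega(d/\sqrt n)}$ to distinguish linear matching number from matching number at most $d$. Andrades [2] deduced the bound $2^{\Omega(d/\sqrt{n-l})}$ for $k=n-d$ and $l\ge n/2$. In all these results the exponent is at most $n^{1/2+o(1)}$.

**Note.** As in [12], a *cutting-plane proof* is a branch-and-cut proof of integer infeasibility that may branch on variables and use arbitrary split cuts. Its *length* is the number of its inequalities, including the initial ones.

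### 1.1. Our results

Let $d\ge1$ and $2\le l<n-d$. The system $F(n,l,d)$ has variables $x_i,y_{i,j},z_{i,c}\in[0,1]$, for $i\ne j\in[n]$ and $c\in[l]$, and constraints

$$x_i+x_j-y_{i,j}\le1,\qquad z_{i,c}+z_{j,c}+y_{i,j}\le2,\qquad \sum_c z_{i,c}=1,\qquad \sum_i x_i\ge n-d .$$

A zero-one solution would be a graph $y$ with an $l$-coloring $z$ and a clique $x$ on at least $n-d$ vertices. Approximation factor $r$ in [12] corresponds to $n-d=rl+1$.

There is always a proof of length $n^{\min\{l,d\}+O(1)}$. Branch on the $x$-variables until $d+1$ of them are 0 or $l+1$ of them are 1. The first case is linearly infeasible. The second is the pigeonhole principle, which has polynomial Gomory–Chvátal proofs.

**Theorem 1.** *There is an absolute constant $c$ such that, with $\delta=\log_n(100n/d)$, every cutting-plane proof of $F(n,l,d)$ has length at least $2^{\,l\,n^{-c\delta^{1/9}}}$.*

Thus for $l=n^{\Omega(1)}$ and $d=n^{1-o(1)}$, the term $n/k$ in [12] can be dropped and the power $1/4$ raised to $1-o(1)$. In this range, excluding a clique on $0.99n$ vertices is nearly as hard as excluding one on $l+1$ vertices. The proof also applies to circuits.

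**Corollary 2.** *Let $d=n^{1-o(1)}$. If $l=n^{\Omega(1)}$, monotone real circuits separating $(n-d)$-cliques from $l$-colorable graphs need size $2^{l^{1-o(1)}}$. If $d<n/4$, monotone real circuits separating matching number at least $n/4$ from matching number at most $d$ need size $2^{n^{1-o(1)}}$.*

For $l\le n/2$ and $d\le\sqrt n/4$, interpolation is useless. Choose each vertex with probability $2/\sqrt n$. The chosen set is a clique with probability at least $1/2$ if the graph has an $(n-d)$-clique. The probability is at most $1/e$ if the graph is $l$-colorable, since it then has at least $n/4$ disjoint non-edges. A threshold over $O(n^2)$ fixed samples therefore gives a separating monotone circuit of polynomial size. Nevertheless, proofs can remain long.

**Theorem 3.** *There is an absolute constant $c$ such that every cutting-plane proof of $F(n,l,d)$ has length at least*
$$n^{-c}\exp\Big(c^{-1}\sqrt{d\,l^3/(n^3\ln n)}\Big).$$

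So for $l=\Omega(n)$, proofs of quasi-polynomial length exist if and only if $d$ is at most polylogarithmic in $n$.

## 2. Tools we use

A *$p$-random* subset of $V$ contains each element independently with probability $p$; its law is $\mu_p$. For $X\subseteq2^V$, let $X^\downarrow$ consist of all subsets of members of $X$. A *coloring* is any map $h:V\to[l]$, and $\nu$ is the uniform measure on colorings. The size $|m|$ of a partial coloring is the size of its domain.

A *semantic proof* is a sequence of linear inequalities ending with $0\le-1$, each of which is initial or is implied at all 0-1 points by two earlier ones. A cutting-plane proof of length $L$ gives a semantic proof of length $Ln^{O(1)}$. Indeed, at integer points a split cut follows from two nonnegative combinations of earlier inequalities, one for each side of the split. By Carathéodory's theorem, each combination needs only $n^{O(1)}$ terms. An inequality derived under branching assumptions is made global by relaxing it by a large multiple of the number of violated assumptions.

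Give Alice a set $C\subseteq[n]$ with $|C|\le d$, and Bob a coloring $h$. These inputs define a 0-1 point: $x$ is the incidence vector of $[n]\setminus C$, $y_{i,j}=x_ix_j$, and $z$ encodes $h$. A *conflict* is a pair $u\ne v$ outside $C$ with $h(u)=h(v)$. Each initial inequality can be violated only when one fixed pair is a conflict.

The inputs violating a linear inequality form a *triangle* $\{(C,h):\alpha(C)<\beta(h)\}$, for real functions $\alpha,\beta$. So a semantic proof gives a *triangle proof* (see [10]). This is a sequence of triangles, ending with the set of all inputs, in which each triangle has a conflict common to all its inputs or lies in the union of two earlier ones.

The circuits of Corollary 2 also give triangle proofs. For each gate, take the inputs on which its value is larger on the accepted graph than on the rejected one. For cliques, these graphs are the clique on $[n]\setminus C$ and the complete multipartite graph of $h$. For matchings, they are the graph of monochromatic pairs of $h$, with $l=\lfloor n/2\rfloor$, and the graph of pairs meeting $C$.

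A set $Y$ of colorings is *$b$-small* if there is a family $\mathcal M$ of partial colorings, called a *cover*, such that each $h\in Y$ extends some $m\in\mathcal M$ and $\sum_{m\in\mathcal M}(b/l)^{|m|}\le1/4$. *Random $K$-lists* give each vertex $K$ independent uniform colors. They *contain* $m$ if every $m(v)$ is in the list of $v$.

**Theorem 4** (Park and Pham [14], Bell [4]). *There is a constant $c_0$ such that the following holds for $n\ge2$, $|V|\le n$, $b\ge1$ and $c_0b\ln n\le K\le l$. If $Y$ is not $b$-small, then random $K$-lists contain a member of $Y$ with probability at least $1-n^{-2}$.*

The cited theorem concerns a family of sets of size at most $n$ having no cover with $\sum p^{|m|}\le1/2$. It says that an $O(p\ln(n/\epsilon))$-random set contains a member with probability at least $1-\epsilon$. We apply it in $V\times[l]$ with $p=2b/l$. Each row of the random set is distributed as a Poisson number, of mean $O(b\ln n)$, of independent colors.

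Our other two tools are proved in the appendices. Their parameters are
$$q=n^{-\delta}\le\tfrac12,\qquad \delta\le\delta_1,\qquad \mu=\mu_q,\qquad \Lambda=n^{c_1\delta^{1/3}},\qquad \eta=\ln^{-3}n, \tag{1}$$
where $c_1$ is a large and $\delta_1$ a small absolute constant. Since $\delta\ge1/\log_2n$, a small $\delta_1$ forces $n$ to be large. It also makes $\Lambda$, and even $n^{\delta^{2/3}}$, exceed any fixed power of $(\ln n)/q$.

Call a family $X\subseteq2^V$

- *wide* if $\mu_{1/\Lambda}(X^\downarrow)\ge0.99$;
- *rich* if it is nonempty and every $X'\subseteq X$ with $\mu(X')\ge\mu(X)/4$ is wide;
- *$(W,t)$-thin* if its $\mu$-probability is at most $e^{-t}$ conditioned on any value of $C\setminus W$.

For a $(W,t)$-thin $X$ and any family $S$ of subsets of $V\setminus W$,
$$\mu\{C\in X:C\setminus W\in S\}\le e^{-t}\mu(S). \tag{2}$$

**Theorem 5.** *Assume (1) and $|V|\le n$. Every $X\subseteq2^V$ can be partitioned into a rich or empty part and nonempty $(W_j,t_j)$-thin parts $X_j$, where*
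$$t_j\ge\ln^5n,\qquad |W_j|\le\Lambda t_j,\qquad \sum_je^{-2\eta t_j}\le1/4 .$$

If $X$ is not wide, it has no rich part.

**Theorem 6.** *Assume (1), $|V|\le n$ and $\Lambda^{17}\le l\le n$. Let $\mu(\mathcal X),\nu(\mathcal Y)\ge0.95$, and let $P_0$ be a set of at most $l/\Lambda^{17}$ colors. Suppose a deterministic protocol outputs, for each $(C,h)\in\mathcal X\times\mathcal Y$, a conflict or a vertex $v\notin C$ with $h(v)\in P_0$. Then it uses more than $l/\Lambda^{17}$ bits.*

## 3. Proof of Theorem 1

We may assume that $\delta$ is below any fixed constant, since otherwise the theorem is trivial for large $c$. Use (1) with $q=d/(100n)$, and put $K=\lceil8c_0\ln n\rceil$. Let $\Gamma$ be the value of $\Lambda$ when $(n,q)$ is replaced by $(n^2,1/(K\Lambda))$. Then $K\Lambda\le\Gamma\le n^{O(\delta^{1/9})}$.

Put $w=\lfloor l/\Gamma^{19}\rfloor$. For the same reason we may assume $w\ge\ln^2n$. We show that every triangle proof has length at least $2^w/100$. This implies Theorem 1 and Corollary 2.

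As in Garg et al. [10], we process the triangles in order and delete a few inputs of each player for each triangle. The remaining inputs are *live*. Initially Alice's inputs have measure at least $0.99$, by Markov's inequality. For each triangle we delete measure at most $2^{-w}$ on each side. We also construct a protocol with at most $c_2w\ln n$ bits that finds a conflict for every live input in the triangle, where $c_2$ is an absolute constant. If there are fewer than $2^w/100$ triangles, the last protocol contradicts Theorem 6.

A triangle with a common conflict needs no communication. So let $\Delta=\{\alpha(C)<\beta(h)\}$ lie in the union of two earlier triangles. Running both their protocols and checking the answers solves $\Delta$ with $2c_2w\ln n+O(\ln n)$ bits. We use this to build a shorter protocol.

At a *node* of the new protocol the players know a vertex set $T$, a partial coloring $m$ of $T$, and a number $t$. At the root, $T$ and $m$ are empty and $t=0$. We maintain
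$$t<t^*:=4w\ln n,\qquad |m|<w,\qquad |T|\le\Lambda t+|m|\le s:=\Lambda t^*+w .$$
Let $X\times Y$ be the live inputs reaching the node. We also maintain three properties:

- Every $h\in Y$ extends $m$.
- If two vertices of $T$ have the same color under some $h\in Y$, both lie in $\operatorname{dom}m$.
- No input in $X\times Y$ has a conflict inside $T$.

For real $\theta$ put
$$X_\theta=\{C\setminus T:C\in X,\ \alpha(C)<\theta\},\qquad Y_\theta=\{h\in Y:\beta(h)\ge\theta\},$$
and view $Y_\theta$ as a set of colorings of $[n]\setminus\operatorname{dom}m$.

**Claim 7.** *If $Y_\theta$ is not 8-small, then $X_\theta$ is not wide.*

*Proof.* Suppose it is wide. By Theorem 4, random $K$-lists contain a member of $Y_\theta$ with probability at least $0.99$. Fix the lists on $T\setminus\operatorname{dom}m$ so that this remains true. Let $P_0$ consist of their colors and the colors of $m$, so $|P_0|\le Ks\le l/\Gamma^{17}$.

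Consider the problem of Theorem 6 on the vertex set $([n]\setminus T)\times[K]$, with density $1/(K\Lambda)$. Bob reads his input as lists and finds $h\in Y_\theta$ contained in them. Alice finds $C\in X$ with $\alpha(C)<\theta$ that contains the projection of her set. Each succeeds on measure at least $0.99$.

Since $(C,h)\in\Delta$, they can find a conflict $\{u,v\}$, and it is not inside $T$. If $u\in T$, some copy of $v$ has a color in $P_0$ and lies outside Alice's set. If $u,v\notin T$, suitable copies of $u$ and $v$ form a conflict. Bob names these copies. This takes $O(w\ln n)\le l/\Gamma^{17}$ bits, contradicting Theorem 6. ∎

Let $\theta$ be largest such that $Y_\theta$ is not 8-small, or $-\infty$ if there is no such value. Then $\{h\in Y:\beta(h)>\theta\}$ is 8-small, with a cover $\mathcal M$. By Claim 7, Theorem 5 partitions $X_\theta$ into thin parts $X_j$. The players proceed as follows.

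1. If $\beta(h)>\theta$, Bob names some $m'\in\mathcal M$ extended by $h$. They add $m'$ to $m$ and its domain to $T$. Otherwise Alice names $j$ with $C\setminus T\in X_j$, and they add $W_j$ to $T$ and $t_j$ to $t$. If there is no such $j$, the input is outside $\Delta$ and they stop.
2. Bob extends $m$ to all vertices of $T$ that share a color with another vertex of $T$.
3. Alice announces a conflict in $\operatorname{dom}m$ if there is one. Otherwise they have reached a new node.

If $t\ge t^*$ or $|m|\ge w$ after step 1 or 2, they stop with an *overflow*. An *outcome* is a transcript ending with an overflow or with step 2. Give nodes and outcomes the weight $\omega=e^{-3\eta t}(4/l)^{|m|}$.

We first bound the effect of step 2. Every color class of $T$ in which Bob reveals a vertex contains a vertex $v$ just added to $T$. Charge the class to $v$, and let $Q$ be its newly revealed set. We sum $(4/l)^{|Q|}$ over the choices of $Q$ and its color.

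- If $v$ was colored in step 1, the color is determined, and the sum is at most $(1+4/l)^s-1$.
- Otherwise $v\in Q$, and either the color was already used by $m$ or $|Q|\ge2$. The sum is at most $(4s/l)(1+4/l)^s+4((1+4/l)^s-1)$.

So step 2 multiplies the total weight by at most $1+O(s/l)$ per new vertex. Since $\Lambda s/l$ is much smaller than $\eta$, the outcomes directly below a node of weight $\omega$ have total weight at most
$$\omega\Big(\sum_{m'\in\mathcal M}(8/l)^{|m'|}+\sum_je^{-2\eta t_j}\Big)\le\omega/2 .$$
Hence all outcomes together have weight at most 1.

At an overflow with $t\ge t^*$ we have $|m|<w$. Delete Alice's inputs consistent with this transcript. By repeated use of (2), their measure is at most
$$e^{-t}\le\omega e^{-t^*/2}l^w\le\omega2^{-w}.$$
At any other overflow, delete Bob's consistent inputs. Their measure is at most
$$l^{-|m|}\le\omega e^{3\eta t^*}4^{-w}\le\omega2^{-w}.$$
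In total we delete measure at most $2^{-w}$ on each side, and no remaining input overflows.

Every other outcome has weight at least $n^{-w}$. So on the remaining inputs the protocol has at most $n^{w+3}$ leaves. A protocol with $L$ leaves can be balanced to use $O(\log L)$ bits [13, Lemma 2.8]. This fixes $c_2$ and completes the induction. ∎

## 4. Proof of Theorem 3

We now use that $\beta(h)$ is a sum over vertices, which lets us split Bob into several players. Such partitions were used for tree-like proofs in [3]. The cores defined below are in the spirit of [10, 17].

Partition $[n]$ into $R\le\min\{n,4n/l\}$ sets $V_i$ of size at most $l/2$. Player $i$ holds a uniformly random *injective* coloring $h_i$ of $V_i$. It extends a given $m$ with probability at most $(2/l)^{|m|}$. Put
$$q=\frac d{2n},\qquad K=\lceil4c_0\ln n\rceil,\qquad w=\Big\lfloor\sqrt{\frac{ql}{12R^2K}}\Big\rfloor,\qquad p=\frac{3RwK}l .$$
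We may assume $w\ge2$. Then $K\le l$ and $q/p\ge4Rw$. Alice's inputs have $\mu_q$-measure at least $1/2$. It suffices to show that a semantic proof has at least $2^{w-1}$ lines.

For each line we delete measure at most $2^{-w}$ from each player's inputs. We also assign to each live $h_i$ a set $I_i(h_i)\subseteq V_i$ of at most $w$ vertices, such that every live input violating the line has a conflict inside $\bigcup_iI_i(h_i)$. This is immediate for initial inequalities.

Let a derived line be violated when $\alpha(C)<\sum_i\beta_i(h_i)$. For a partial coloring $m$ of $V_i$ with $|m|\le w$, let $Y_i(m,\tau)$ consist of the live $h_i\supseteq m$ with $\beta_i(h_i)\ge\tau$. Let $\tau_i(m)$ be the largest $\tau$ for which this set is not 4-small on $V_i\setminus\operatorname{dom}m$, or $-\infty$ if there is none. Call such an $m$ a *core* of $h_i$ if $h_i\supseteq m$ and $\tau_i(m)\ge\beta_i(h_i)$.

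For every $m$ with $|m|\le w$, the coreless extensions of $m$ form a 4-small set. Start with the empty coloring and apply these covers repeatedly. This covers all coreless inputs by partial colorings of size more than $w$, with $\sum(4/l)^{|m|}\le1$. So the coreless inputs have measure at most $2^{-w}$.

For a tuple $m=(m_1,\dots,m_R)$ with all $\tau_i(m_i)$ finite, let $X_m$ consist of the live $C$ that have no conflict with $\bigcup m_i$ and satisfy $\alpha(C)<\sum_i\tau_i(m_i)$.

**Claim 8.** $\mu_q(X_m)\le n^{-4Rw}$.

*Proof.* Let $J_i(h_i)$ be the union of $\operatorname{dom}m_i$ and the sets assigned to $h_i$ by the two premises. We choose $h_1,\dots,h_R$ in order, together with a $p$-random set $Z$.

Let $P_i$ consist of the colors of $m$ and, for all $j<i$, the colors of $h_j$ on $J_j(h_j)$. Then $|P_i|\le3Rw$. Draw random $K$-lists on $V_i\setminus\operatorname{dom}m_i$. Each list meets $P_i$ independently with probability at most $p$. So we can generate $Z\cap V_i$, $p$-random and independent of the earlier steps, to include every vertex whose list meets $P_i$. Choose $h_i\in Y_i(m_i,\tau_i(m_i))$ contained in the lists. By Theorem 4, all $R$ choices succeed with probability at least $1-1/n$.

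Suppose they succeed and some $C\in X_m$ contains $Z$. Then $(C,h)$ violates the line, and hence a premise. So there is a conflict with $u\in J_j(h_j)$ and $v\in J_i(h_i)$. By injectivity we may take $j<i$. The vertices do not both lie in $\operatorname{dom}m$. If $v\notin\operatorname{dom}m$, then $h(v)\in P_i$ and $v\in Z$. Otherwise $h(u)\in P_j$ and $u\in Z$. Both contradict $u,v\notin C$.

Thus $\mu_p(X_m^\downarrow)\le1/n$. The claim follows because a $q$-random set contains a union of $4Rw$ independent $p$-random sets. ∎

There are at most $n^{3Rw}$ tuples. Delete all sets $X_m$ and all coreless inputs, and let $I_i(h_i)$ be the domain of a core of $h_i$. A remaining input that violates the line has $\alpha(C)<\sum\tau_i(m_i)$ for its cores. Since $C\notin X_m$, it has a conflict inside the cores, as required.

Suppose there are fewer than $2^{w-1}$ lines. At the last line, the live inputs of each player $i$ have measure more than $1/2$, so they are not 4-small. Claim 8, applied to the empty tuple, then says that Alice's live inputs have measure at most $2^{-w}$. This is impossible, since they started with measure at least $1/2$. ∎

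## 5. Conclusion

For $l=n^{\Omega(1)}$, cutting planes need length $2^{l^{1-o(1)}}$ to lower the trivial bound $n$ by any fixed fraction. Essentially the same length suffices to certify the optimum. For $l=\Omega(n)$, proofs of quasi-polynomial length lower the trivial bound only by a polylogarithmic amount.

Two gaps remain. Theorem 1 gives nothing for $l\le\exp(\ln^{8/9}n)$, so it does not replace the bound of [12] for such $l$. We also do not know whether, for $l=\Omega(n)$ and all polynomially large $d$, the term $\sqrt d$ in Theorem 3 can be raised to $d^{1-o(1)}$.

## 6. Appendix: Proof of Theorem 5

We combine the minimal fragments of Park and Pham [14] with a standard hypercontractive estimate.

**Lemma 9.** *Let $a\le1/4$ and let $\kappa\ge2$ be an integer. Let $Z_0$ be $a$-random, and let $Z_1$ be an $a^{2\kappa}$-random subset of $Z_0$. For $f,g$ with values in $[0,1]$,*
$$\mathbb E f(Z_0)g(Z_1)\le\big(\mathbb Ef(Z_0)\,\mathbb Eg(Z_1)\big)^{1-1/\kappa}.$$

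*Proof.* Put $\kappa'=\kappa/(\kappa-1)$. By Hölder's inequality it suffices to show $\|\mathbb E[f\mid Z_1]\|_\kappa\le\|f\|_{\kappa'}$ for $f\ge0$. This tensorizes by Minkowski's inequality, so consider one coordinate. Normalize $\mathbb Ef=1$, so that $f\le1/a$, and let $v$ be the variance of $f$. Jensen's inequality and Taylor's formula give
$$\|\mathbb E[f\mid Z_1]\|_\kappa^\kappa\le1+a^{2\kappa}(\mathbb Ef^\kappa-1)\le1+\frac{\kappa^2a^{\kappa+2}v}2,\qquad \|f\|_{\kappa'}^\kappa\ge\mathbb Ef^{\kappa'}\ge1+\frac{av}{2\kappa}.$$
Finally, $\kappa^3a^{\kappa+1}\le1$. ∎

It suffices to prove the following statement.

(∗) *A nonempty $X$ that is not wide has a $(W,t)$-thin subset of relative measure at least $e^{-\eta t}$, with $t\ge\ln^5n$ and $|W|\le\Lambda t$.*

Indeed, while the remainder of a family is neither empty nor rich, (∗) lets us remove a thin part of relative measure at least $e^{-\eta t_j}/4$. Every atom has measure at least $q^n$, so these relative measures sum to at most $1+n\ln(1/q)$. Since $\eta t_j\ge\ln^2n$, we get $\sum e^{-2\eta t_j}\le1/4$.

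To prove (∗), order $V$ and draw $C$ from $\mu$ conditioned on $X$. Put $a=q/2$. Let $H=H(C)$ consist of the vertices $v$ whose probability of lying in $C$, given the earlier coordinates, is less than $a$. After a prefix of probability zero, put $v\notin H$. Set
$$\rho=\lfloor\delta^{-1/3}\rfloor,\qquad \kappa=\rho^2,\qquad \sigma=\eta q/24,\qquad u_0=24q^{-1}\ln^5n .$$

*Case 1: for some $W$ and some $u\ge\max\{u_0,|W|n^{-1/\rho}\}$ we have $\Pr[|H\cap W|\ge u]\ge2e^{-\sigma u}$.*

Put $t=qu/24$. Then $t\ge\ln^5n$ and $|W|\le\Lambda t$. Let $M=\prod_{v\in H\cap W}\psi_v$, where $\psi_v=1/2$ if $v\in C$ and $\psi_v=(1-a)/(1-q)$ otherwise. Membership in $H$ depends only on earlier coordinates. So under $\mu$ the mean of $M$ is 1 for every fixed $C\setminus W$, and $\{M\ge e^t\}$ is $(W,t)$-thin.

Under the conditioned measure, for $v\in H$ the mean of $\psi_v^{-1/2}$ given the earlier coordinates is at most
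$$q/\sqrt2+\sqrt{(1-q)(1-a)}\le e^{-q/24}.$$
Hence $\mathbb E[M^{-1/2}e^{q|H\cap W|/24}]\le1$, which gives $\Pr[|H\cap W|\ge u,\ M<e^t]\le e^{-t/2}$. So $X\cap\{M\ge e^t\}$ has relative measure at least $2e^{-\eta t}-e^{-t/2}\ge e^{-\eta t}$.

*Case 2: there are no such $W$ and $u$.* We show that $X$ is wide. For every $W$ and every positive integer $j\ge|W|n^{-1/\rho}$,
$$\mathbb E\binom{|H\cap W|}j\le u_0^j+2\sum_{u\ge j}\binom uje^{-\sigma u}\le u_0^j+2(2/\sigma)^{j+1}\le3u_0^{2j}. \tag{3}$$

Generating coordinates in order, couple $C$ with an $a$-random set $Z_0$ such that $Z_0\setminus H\subseteq C$. Take $Z_1$ as in Lemma 9. For $1\le i\le\rho+1$, let $Z_{i+1}$ be a $\theta$-random subset of $Z_i$, where $\theta=n^{-2/\kappa}$. All these subsets use fresh randomness.

Call $R\subseteq Z$ a *repair* of $Z$ if $Z\setminus R\in X^\downarrow$. Put $s_i=n^{1-(i-1)/\rho}$. We try to construct repairs $R_i\subseteq H$ of $Z_i$ with $|R_i|\le s_i$, starting with $R_1=H\cap Z_1$.

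Given $R_i$, consider the sets $R\cap Z_{i+1}$ that are contained in $R_i$, where $R$ ranges over repairs of $Z_i$ of size at most $s_i$. Let $R_{i+1}$ be minimal among them under inclusion. It is a repair of $Z_{i+1}$. The step *fails* if $|R_{i+1}|>s_{i+1}$.

For $z\subseteq Z_i$, fix a repair $W(Z_i,z)$ of $Z_i$ that has size at most $s_i$ and avoids $z$. If none exists, take the empty set. For $z=Z_{i+1}\setminus R_{i+1}$ such a repair exists, and by minimality it contains $R_{i+1}$. So $Z_{i+1}$ is determined by $z$ and a subset of $H\cap W(Z_i,z)$. Writing $W=W(Z_i,Z_{i+1})$, the probability of reaching this step and getting $|R_{i+1}|=j$ is therefore at most
$$\Big(\frac\theta{1-\theta}\Big)^j\,\mathbb E\binom{|H\cap W|}j .$$

The variables $H,Z_0,Z_1,W$ form a Markov chain. For $j>s_{i+1}$, Lemma 9, Hölder's inequality and (3) give
$$\mathbb E\binom{|H\cap W|}j\le\sum_{|B|=j}\big(\Pr[B\subseteq H]\Pr[B\subseteq W]\big)^{1-1/\kappa}\le n^{j/\kappa}\cdot3u_0^{2j}.$$
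Here (3) is applied to an independent copy of $W$. So some step fails with probability at most
$$3(\rho+1)\sum_{j\ge1}\big(2u_0^2n^{-1/\kappa}\big)^j\le0.01 .$$

If no step fails, then $R_{\rho+2}=\emptyset$ and $Z_{\rho+2}\in X^\downarrow$. The density of $Z_{\rho+2}$ is $a^{2\kappa+1}\theta^{\rho+1}=n^{-O(\delta^{1/3})}$, which is at least $1/\Lambda$ for large $c_1$. Thus $X$ is wide. ∎

## 7. Appendix: Proof of Theorem 6

Given a set $P$ of colors, a partial coloring is *$P$-proper on $U$* if it is injective on $U$ and uses no color of $P$ there. A set $Z$ *$P$-resolves* it if it is $P$-proper outside $Z$.

We need two lemmas comparing random lists with random sets. In both, $n$ is large, $|V|,K\le n$, $p\le1/2$, $s\ge1$ and $|P|\le s$. The first is related to the matching sunflower and spread matching lemmas of [6, 16].

**Lemma 10.** *Let $\mathcal M$ be a family of partial colorings of size at most $s$, where $200sK^2\ln n\le p^2l$. If random $K$-lists contain a member with probability at least $0.99$, then a $p$-random set $P$-resolves a member with probability at least $0.9$.*

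*Proof.* Replace each vertex by $K$ copies, and each member by all its lifts, which color one copy of each vertex in its domain. It then suffices to treat ordinary random colorings of $N\le n^2$ vertices and $\pi$-random sets, where $\pi=p/K$.

Give each vertex a *label*: $\top$, $\bot$, or a color outside $P$. A labeling *satisfies* $m$ if two conditions hold:

- Every $v$ with $m(v)\in P$ has label $\top$.
- Whenever $u\ne v$ and $m(u)=m(v)$, one of them has label $\top$ or both are labeled with the same color.

Let $F=1$ if some member is satisfied, and $F=0$ otherwise. Raising $\bot$ to a color, or anything to $\top$, preserves satisfaction.

At time $\tau\in[0,1]$, label the vertices independently. Label $\top$ has probability $(1+\tau)\pi/2$, each color has probability $(1-\tau)(1-\pi/2)/(l-|P|)\le1/l$, and $\bot$ takes the rest. At time 0 we have $\mathbb EF\ge0.99$. At time 1, $\mathbb EF$ is the probability we want.

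Fix $v$, and let $\xi$ be the labeling with $v$ set to $\bot$. Call a color *pivotal* if $F(\xi)=0$ and giving $v$ this color makes $F=1$. Let $N_v$ be the number of pivotal colors. The contribution of $v$ to $\frac d{d\tau}\mathbb EF$ is at least
$$\mathbb E\Big[\frac\pi2\,\mathbf 1_{N_v>0}-\frac{N_v}l\Big]\ge-\Pr[N_v>\pi l/2].$$
It remains to bound this probability by $1/(100N)$.

Raising the whole class of a pivotal color in $\xi$ to $\top$ makes $F=1$. Put $j=\lceil\log_2(200N)\rceil$, choose $j$ pivotal colors, and raise all their classes. While $F=1$, take the first satisfied member and restore all still raised vertices in its domain. Each step restores a vertex, because $F(\xi)=0$. The set $D$ of restored vertices meets all $j$ classes.

If only $D$ is raised at the start, the procedure selects the same members, since each is still satisfied and no earlier one is. So $\xi$ is determined by the labeling with $D$ raised, the set of $j$ colors, and one of $2sj$ choices for each vertex of $D$. The choice gives its position in the current member, its color, and whether it is the last vertex restored for that member.

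Raising a vertex multiplies the probability of a labeling by at least $\pi l/2$. Therefore
$$\mathbb E\binom{N_v}j\le\binom lj\sum_{i\ge j}\Big(\frac{4sj}{\pi l}\Big)^i .$$
Since $32sj\le\pi^2l$, Markov's inequality gives $\Pr[N_v>\pi l/2]\le2\big(16sj/(\pi^2l)\big)^j\le1/(100N)$. ∎

The next proof changes one vertex at a time, in the spirit of [1, 5].

**Lemma 11.** *Let $\mathcal U$ be a family of sets of size at most $s$, where $2K^2s\le pl$. Suppose a $p$-random set misses some $U\in\mathcal U$ with probability at least $1/2$, and random $K$-lists contain a member of $Y$ with probability at least $0.99$. Then for some $U\in\mathcal U$, the set of members of $Y$ that are $P$-proper on $U$ is not $(K/p)$-small.*

*Proof.* Otherwise let $\mathcal M_U$ be the corresponding covers, and put $b=K/p$. In experiment $i$, the first $i$ vertices get random lists, and $Z$ is a $p$-random subset of the others. Call $U$ *available* if it misses $Z$ and the lists drawn on $U$ are disjoint from each other and from $P$. Its *score* is
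$$\sum_{m\in\mathcal M_U}\ \prod_{v\in\operatorname{dom}m,\ v\le i}\mathbf 1[m(v)\text{ is in the list of }v]\prod_{v\in\operatorname{dom}m,\ v>i}\frac bl .$$
Add a dummy set that is always available and has score 1. Let $\Psi_i$ be the least score of an available set. Then $\mathbb E\Psi_0\le3/4$, while $\Psi_{|V|}=1$ whenever the lists contain a member of $Y$. We get a contradiction by showing $\mathbb E\Psi_i\le\mathbb E\Psi_{i-1}$.

Fix everything except vertex $i$. Let $U_0$ and $U_1$ attain $\Psi_{i-1}$ when $i\in Z$ and when $i\notin Z$, with scores $s_0$ and $s_1$. After drawing the list of $i$, the set $U_0$ is still available. The set $U_1$ becomes unavailable with probability at most $2K^2s/l\le p$. Enlarge this event, using extra randomness, to probability exactly $p$. Use $U_0$ on the event and $U_1$ off it.

Terms of a score not involving $i$ are unchanged. Each term involving $i$ has expectation at most $p\le1-p$ times its old value. So the expected new score is at most $ps_0+(1-p)s_1$, as required. ∎

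We now construct an adversary for a protocol with at most $l/\Lambda^{17}$ bits.

**Alice's tree.** For a family $X$ we build a tree with nodes $(W,A',X^*,t)$ and root $(\emptyset,\emptyset,X,0)$. At a node, partition $X^*$ by Theorem 5, and let $X'$ be the rich or empty part. For each thin part $X_j$ and each $A_j\subseteq W_j$ with $|A_j|\le\eta t_j$, create the child
$$\big(W\cup W_j,\ A'\cup A_j,\ \{C\setminus W_j:A_j\subseteq C\in X_j\},\ t+t_j\big).$$
There are at most $(n+1)^{\eta t_j}$ choices of $A_j$. So with $\gamma=2\eta\ln n$,
$$\sum_{\text{nodes}}e^{-\gamma t}\le2. \tag{4}$$

A set $C\in X$ starts at the root. It *stops* at a node if $C\setminus W\in X'$. Otherwise $C\setminus W$ lies in some $X_j$, and $C$ proceeds to all corresponding children with $A_j\subseteq C$.

Given $\epsilon>0$, call a node *kept* if $\mu(X')\ge\epsilon e^{t/2}$. Let $E(X,\epsilon)$ consist of the sets that stop at some node that is not kept. By (2) and (4), $\mu(E(X,\epsilon))\le2\epsilon$.

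**States.** A nonempty set of colorings is *spread* if each partial coloring $m$ is extended by at most a $(2/l)^{|m|}$ fraction of it. A *state* at a node of the protocol consists of:

- a set $T$, a coloring $\chi$ of $T$, and a set $A\subseteq T$ that $P_0$-resolves $\chi$;
- a family $X$, each member of which is $C\setminus T$ for some input $C\supseteq A$ of Alice at this node;
- a set $Y$ of colorings $h$ of $V\setminus T$ such that $\chi\cup h$ is an input of Bob at this node;
- a number $\epsilon\in(0,1]$.

Its *potential* is
$$\Phi=\ln\frac1\epsilon+2\ln(4n)\ln\frac1{\nu(Y)}+\frac{|T|}{4\Lambda}.$$
The state is *settled* if $X$ is rich, $Y$ is spread and $\epsilon=\mu(X)$. It is *open* if $Y$ is a subset of a spread set with at least half its measure, and
$$\mu_{1/(2\Lambda)}\big((X\setminus E(X,\epsilon))^\downarrow\big)\ge0.9 .$$

**Claim 12.** *From an open state with $\Phi\le l/\Lambda^{16.5}$ we can pass to a settled state at the same protocol node, increasing $\Phi$ by $O(\ln n)$.*

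*Proof.* We proceed in rounds. Put $P=P_0\cup\chi(T)$ and $s=l/\Lambda^{15}$. Kept nodes of the tree of $X$ have $t\le2\Phi$. So $|P|\le s$, and $|W|\le s$ for all kept nodes.

*Step 1.* We show that a $\Lambda^{-3}$-random set $Z$ misses $W\setminus A'$ for some kept node with probability at least $1/2$. Write $Z$ as the intersection of a $1/(2\Lambda)$-random set with an independent $2\Lambda^{-2}$-random set $Q$. With probability at least $0.9$, the first set lies in some $C\in X\setminus E(X,\epsilon)$.

Follow $C$ down the tree, choosing $A_j=Z\cap W_j$. The sets $W_j$ along the path are nonempty and disjoint. By Chernoff's bound for $Q\cap W_j$, each of the at most $n$ choices has $|A_j|>\eta t_j$ with probability at most $e^{-\eta t_j}\le n^{-2}$. If this never happens, $C$ stops at a kept node with $Z\cap W=A'$.

*Step 2.* For each kept node we take a density-restoring partition [11] of $Y$. Put $\zeta=\nu(Y)e^{-\gamma t}/10$, and slice $Y$ according to the coloring $\chi_W$ of $W$. While the remainder of a slice has measure at least $\zeta$, choose a maximal partial coloring $\chi_J$, with domain $J$, whose fixing multiplies this measure by at least $2^{|J|}$. Remove the extensions of $\chi_J$ as a *piece*. On its unfixed vertices the piece is spread and has measure at least $2^{|J|}\zeta$. In particular, $|J|\le s$.

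Delete from $Y$ the leftovers for all kept nodes. By (4) this removes at most a fifth of $Y$. The rest is more than a quarter of a spread set, so it is not 2-small. Apply Theorem 4 and Lemma 11 with $K=\lceil2c_0\ln n\rceil$ and $p=\Lambda^{-3}$. They give a kept node for which the set of remaining colorings that are $P$-proper on $U=W\setminus A'$ is not $K\Lambda^3$-small.

If this node is the root and $Y$ is spread, replace $X$ by $X'$ and $\epsilon$ by $\mu(X')\ge\epsilon$, and stop. Otherwise continue.

*Step 3.* By Theorem 4, random $\lfloor\Lambda^4\rfloor$-lists contain one of these colorings with probability at least $0.99$. Fix the lists on $U$ so that this remains true, and add their colors to $P$ to obtain $P'$. Let $\mathcal M$ consist of the colorings $\chi_J$ of those pieces of the chosen node whose $\chi_W$ is $P$-proper on $U$ and agrees with the fixed lists.

Apply Lemma 10 with $2\Lambda^4s$ in place of $s$. A $1/(2\Lambda)$-random subset $Z_1$ of $V'=V\setminus(T\cup W)$ then $P'$-resolves a member of $\mathcal M$ with probability at least $0.9$.

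*Step 4.* For $B\subseteq J\subseteq V'$ put
$$X_{J,B}=\{C\setminus J:B\subseteq C\in X'\},\qquad \epsilon_J=\mu(X')(4n)^{-|J|}/10 .$$
Delete from $X'$ every $C$ with $C\setminus J\in E(X_{J,B},\epsilon_J)$ for some $J,B$. This removes measure at most $\sum_{J,B}2\epsilon_J\le0.4\,\mu(X')$. Since $X'$ is rich, the rest $X^\circ$ is wide.

Let $Z_2$ be an independent copy of $Z_1$. Then $Z_1\cup Z_2\in(X^\circ)^\downarrow$ with probability at least $0.99$. So we can fix $Z_1$ such that it $P'$-resolves some $\chi_J\in\mathcal M$ and this event still has probability at least $0.9$. Put $B=Z_1\cap J$.

The new state has vertex set $T\cup W\cup J$, coloring $\chi\cup\chi_W\cup\chi_J$ and resolving set $A\cup A'\cup B$. Its other components are $X_{J,B}$, the chosen piece, and $\epsilon_J$. It is open, and its set of colorings is spread. The potential changes by at most
$$-\frac t2+|J|\ln(4n)+2\ln(4n)\big(\gamma t-|J|\ln2\big)+\frac t4+\frac{|J|}{4\Lambda}+O(\ln n)\le-\frac t8+O(\ln n).$$

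Every round after the first either stops or has $t\ge\ln^5n$, and so lowers $\Phi$ by at least 1. Thus $\Phi$ never grows by more than $O(\ln n)$, and the size bounds above remain valid. Since $\Phi\ge0$, the process stops. ∎

At the root of the protocol, the state with $T=\emptyset$, $X=\mathcal X$, $Y=\mathcal Y$ and $\epsilon=0.01$ is open. From a settled state, follow the value of the next bit that keeps at least half of the speaker's set. Set $\epsilon$ to one tenth of the old $\mu(X)$. At least $0.3$ of the old rich family lies in the new family and outside its exceptional set $E$, so the new state is open.

By Claim 12, each bit increases the potential by $O(\ln n)$. The potential therefore stays below $l/\Lambda^{16.5}$, and we reach a leaf in a settled state.

The output at this leaf cannot lie inside $T$, because $A$ $P_0$-resolves $\chi$. If it involves a vertex outside $T$, it is correct for at most a fraction $\max\{4,2|P_0|\}/l<1$ of the spread set $Y$. So the protocol errs on some input. ∎
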